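# Model Selection in Blockmodels at Bounded Degree: Optimal Tests and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic, degree-corrected and popularity-adjusted blockmodels (SBM, DCBM, PABM) are nested, and one would like to know which of them generated a given network. Existing limit theory for this problem relies on recovering nearly all community labels, which is impossible when the average degree is bounded. We show that such recovery is unnecessary. We replace the $K$-means and $K$-subspace losses by polynomials that can be estimated without classifying any node. The resulting tests run in polynomial time and have asymptotically valid level over all bounded-degree null models. Above the Kesten–Stigum threshold, the statistics are asymptotically standard normal under the null. They detect every alternative with separated communities whose distance from the null is of larger order than $n^{-1/4}$. This rate cannot be improved even when the labels and null parameters are known. Below the threshold, uniformly consistent model selection is impossible even at constant distance. The minimax separation therefore drops from order one to $n^{-1/4}$ at the threshold, for every fixed number of communities.

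## 1 Introduction

The SBM (Holland et al., 1983) treats all nodes of a community alike. The DCBM (Karrer and Newman, 2011) gives each node one parameter, and the PABM (Sengupta and Chen, 2018) gives it one parameter per community. The three models can lead to very different partitions of the same network, so the choice among them matters.

Bhadra, Tang and Sengupta (2025) base this choice on geometry. The latent positions of the nodes occupy $K$ points under the SBM, $K$ lines under the DCBM, and $K$ subspaces under the PABM. Their test statistics are the losses from fitting these shapes to a spectral embedding, and they prove consistency for degrees of larger order than $\log n$. The goodness-of-fit theory of Lei (2016), Zhang and Amini (2023) and Jin et al. (2025) also needs growing degrees. The closest of these tests to ours, that of Zhang and Amini, assumes a misclassification rate of $o(n^{-1/2})$. Mukherjee and Sen (2017) find detection boundaries for one-sided degree corrections with given block parameters. Yanchenko et al. (2026) obtain finite-sample validity from e-values, but their power results do not cover the SBM against the DCBM, or the DCBM against the PABM.

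Yan et al. (2014) raised the SBM versus DCBM problem for bounded degree. Their null distribution assumes that the posterior concentrates on a single labelling. At bounded degree, however, a constant fraction of the nodes is isolated and cannot be classified. Misclassification can then move a loss by order $n$, while its fluctuations are of order $\sqrt n$. In addition, the leading adjacency eigenvectors concentrate around high-degree nodes (Krzakala et al., 2013). To our knowledge, no test between these models was known to be both calibrated and rate-optimal in this regime.

We construct such tests and determine when they exist. We keep the geometry of Bhadra et al. (2025), but replace the *minimum* of $K$ squared distances by their *product*. The product vanishes on the same set. Since it is a polynomial, a node with only a few neighbours provides an essentially unbiased estimate of it.

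Several ingredients come from earlier work.

- Vanishing polynomials are used for mixtures by Lindsay (1989) and for unions of subspaces by Vidal et al. (2005).
- Splitting the nodes and aggregating columns follows Zhang and Amini (2023).
- Our features use the Bethe Hessian (Saade et al., 2014; see also Dong and McKenzie, 2026). Probing a truncated Bethe Hessian with short path counts is an idea of Mohanty et al. (2024). We add a polynomial filter, which handles unequal degrees and all leading eigenvalues without eigengaps.
- We use a spectral bound of Stephan and Massoulié (2022), stated in Section S1.
- The lower bounds use second moments, as in Ingster and Suslina (2003), Mossel et al. (2015) and Banks et al. (2016).

Section 2 describes the method, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the supplementary material.

*Notations, models, and setup.* Fix $K\ge2$. The edge indicators $A_{ij}\sim\mathrm{Bernoulli}(P_{ij})$, $i<j$, are independent. Node $i$ has label $\tau_i\in[K]$, and $\mathcal G_k=\{i:\tau_i=k\}$. The classes $\mathcal M_1\subset\mathcal M_2\subset\mathcal M_3$ consist of the matrices given, for all $i,j$, by

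$$
nP_{ij}=\Omega_{\tau_i\tau_j}\ \ (\text{SBM}),\qquad nP_{ij}=\theta_i\Omega_{\tau_i\tau_j}\theta_j\ \ (\text{DCBM}),\qquad nP_{ij}=\lambda_{i\tau_j}\lambda_{j\tau_i}\ \ (\text{PABM}).
$$

The parameters are nonnegative, $\Omega$ is symmetric, and $\lambda_i=(\lambda_{i1},\dots,\lambda_{iK})^\top$. The distance from $P$ to a model is

$$
\Delta_s(P)=\inf_{P'\in\mathcal M_s}\|P-P'\|_F .
$$

This is the root mean square error in approximating $nP$, minimized over parameters and labels.

The eigenvalues of $P$ are $d_1\ge|d_2|\ge\cdots$, and $D=\mathrm{diag}(d_1,\dots,d_K)$. The $n\times K$ matrix $U$, with rows $U_i$, holds corresponding eigenvectors, scaled so that $U^\top U=nI$. The norm $\|\cdot\|$ is Euclidean or spectral. Positive constants $c,C$ depend on neither $n$ nor $P$. "With high probability" (w.h.p.) means with probability tending to one, uniformly over the class under discussion.

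## 2 Methodology

Throughout, $nP_{ij}\le M$ for a constant $M$.

### 2.1 Latent positions

Put each node independently into a test set $\mathcal T$ with a fixed probability $\eta$, and let $\mathcal S$ contain the others. From the subgraph on $\mathcal S$, compute *features* $w_j\in\mathbb R^m$, $j\in\mathcal S$, with $m$ fixed and $\|w_j\|\le1$. Define the latent positions

$$
\mu_i=\sum_{j\in\mathcal S}P_{ij}w_j,\qquad i\in[n].
$$

Whatever the quality of the features, the $\mu_i$ lie exactly on $K$ points under an SBM. Under a DCBM they lie exactly on $K$ lines through the origin.

### 2.2 Objective functions and test statistics

Let $\mathcal L_1$ be the set of points of norm at most $M$ in $\mathbb R^m$, and $\mathcal L_2$ the set of lines through the origin. For $L=(L_1,\dots,L_K)\in\mathcal L_s^K$, put

$$
q_L(x)=\prod_{k=1}^K\operatorname{dist}^2(x,L_k).
$$

This is a nonnegative polynomial of degree $2K$. For $i\in\mathcal T$, define a linear functional $F_i$ on polynomials by $F_i(1)=1$ and

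$$
F_i(x_{a_1}\cdots x_{a_k})=\sum_{\substack{j_1,\dots,j_k\in\mathcal S\\ \text{distinct}}}\ \prod_{r=1}^kA_{ij_r}w_{j_ra_r}.
$$

Then $F_i(q)$ estimates $q(\mu_i)$ with bias $O(1/n)$. For $s=1,2$, the statistic for testing $\mathcal M_s$ is

$$
T_s=\min_{L\in\mathcal L_s^K}\ \frac{\sum_{i\in\mathcal T}F_i(q_L)}{\big(n^{3/4}+\sum_{i\in\mathcal T}F_i(q_L)^2\big)^{1/2}}.\tag{1}
$$

The term $n^{3/4}$ protects against a degenerate variance.

### 2.3 Construction of the features

The construction uses constants $\delta,N,R,J,b$, and all its matrices refer to the subgraph on $\mathcal S$. Let $\mathrm{Deg}$ be the diagonal degree matrix. The Bethe Hessian is

$$
H_t=(1-t^2)I+t^2\,\mathrm{Deg}-tA .
$$

Let $A^{(\ell)}_{uv}$ count the self-avoiding paths of length $\ell$ from $u$ to $v$, with $A^{(0)}=I$. Call a node *light* if all nodes within distance $N$ of it have degree at most $R$. Let $\Pi$ be the coordinate projection onto the light nodes.

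For each $t$ in the finite grid $\{\pm(1+\delta)^{-j}:j\ge1,\ (1+\delta)^j\le M\}$, solve, to additive accuracy one,

$$
\text{minimize }\operatorname{tr}Z\quad\text{subject to}\quad \Pi H_t\Pi+Y+Z\succeq0,\quad Y,Z\succeq0,\quad Z\text{ diagonal},\quad \operatorname{tr}Y\le K^2(2R+1).\tag{2}
$$

Let $\xi_1,\dots,\xi_J$ be leading orthonormal eigenvectors of $Y$. Form the vectors $\sqrt n\,A^{(\ell)}\Pi\xi_r$ for all $t$, $0\le\ell\le N$ and $r\le J$, and let $m$ be their number. Clip their entries to $[-b,b]$ and divide by $b\sqrt m$. The feature $w_j$ collects the $j$th entries.

### 2.4 Summary of the workflow

Given a threshold $z$:

1. Split the nodes and compute the features.
2. If $T_1\le z$, select the SBM.
3. Otherwise, if $T_2\le z$, select the DCBM.
4. Otherwise, select the PABM.

For tests of level $\alpha$, take $z=z_\alpha$, the upper $\alpha$-quantile of $N(0,1)$. No bootstrap is needed.

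**Remark 2.1 (Computational complexity).** Problem (2) is a semidefinite program, and the paths have bounded length. The minimum in (1) is over a compact set of fixed dimension. By (S5) below, restricting it to a net of mesh $1/n$ changes $T_s$ by $o_P(1)$. Hence the running time is polynomial in $n$.

## 3 Theoretical results

Let $\mathcal R=\mathcal R(M,\kappa,\gamma)$ be the class of PABMs that satisfy the following conditions, for some choice of $\lambda$, $\tau$ and $U$.

- **A1.** $|\mathcal G_k|\ge n/M$ and $M^{-1/2}\le\lambda_{ik}\le M^{1/2}$ for all $i,k$.
- **A2.** $d_K^2\ge\kappa\,d_1$.
- **A3.** $\sin\angle(U_i,U_j)\ge\gamma$ whenever $\tau_i\ne\tau_j$.

**A1** gives balanced communities and bounded degrees. In **A2**, the value $\kappa=1$ is the Kesten–Stigum threshold for the $K$th eigenvalue. Nothing is assumed about the remaining eigenvalues of a PABM. **A3** says that the noiseless $K$-dimensional embedding separates the communities. Every positive SBM or DCBM of rank $K$ satisfies it with $\gamma=1$.

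Let $\Gamma_a$ and $\widehat\Gamma_a$ be the matrices whose $k$th columns are, respectively,

$$
\frac1n\sum_{j\in\mathcal G_k}\lambda_{ja}D^{-1}U_j\qquad\text{and}\qquad\frac1n\sum_{j\in\mathcal G_k\cap\mathcal S}\lambda_{ja}w_j .
$$

Then $U_i=\Gamma_a\lambda_i$ and $\mu_i=\widehat\Gamma_a\lambda_i$ for $i\in\mathcal G_a$. Our first result shows that noisy features are enough for the latent positions to retain the noiseless embedding.

**Lemma 3.1.** Fix $M$, $\kappa>1$ and $\nu>0$. The constants $\eta,\delta,N,R,J,b$ and a constant $C_\nu$ can be chosen so that, under **A1**–**A2**, w.h.p. there is a $K\times m$ matrix $B$ with

$$
\|B\|\le C_\nu,\qquad\max_a\|B\widehat\Gamma_a-\Gamma_a\|\le\nu.\tag{3}
$$

In particular, $\max_i\|B\mu_i-U_i\|\le\nu\sqrt{KM}$.

We call the features *tuned* if they come from Lemma 3.1 with a sufficiently small $\nu=\nu(K,M,\gamma)$. The null and alternative classes are

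$$
\mathcal N_s=\{P\in\mathcal M_s:\max_{ij}nP_{ij}\le M\},\qquad\mathcal A_s(\varepsilon)=\{P\in\mathcal M_{s+1}\cap\mathcal R:\Delta_s(P)\ge\varepsilon\}.
$$

### 3.1 Stochastic and degree-corrected null models

**Theorem 3.1.** Let $s\in\{1,2\}$.

(a) For any features as in Section 2.1 and any $\alpha\in(0,1/2)$,

$$
\limsup_{n\to\infty}\ \sup_{P\in\mathcal N_s}\mathbb P(T_s>z_\alpha)\le\alpha .
$$

(b) If $\kappa>1$, $\gamma>0$ and the features are tuned, then $T_s$ converges in distribution to $N(0,1)$, uniformly over $\mathcal M_s\cap\mathcal R$.

Part (a) needs no condition on balance, rank or signal strength.

### 3.2 Degree-corrected and popularity-adjusted alternatives

**Theorem 3.2.** Let $\kappa>1$ and $\gamma>0$, let the features be tuned, and let $n^{1/4}\varepsilon_n\to\infty$. There is $c>0$ such that, for $s=1,2$ and uniformly over $P\in\mathcal R$ with $\Delta_s(P)\ge\varepsilon_n$, w.h.p.

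$$
T_s\ge c\sqrt n\,\Delta_s(P)^2 .
$$

Consequently, if $z\to\infty$ and $z=o(\sqrt n\,\varepsilon_n^2)$, the workflow selects the smallest correct model w.h.p., uniformly over $\mathcal N_1\cup\mathcal A_1(\varepsilon_n)\cup\mathcal A_2(\varepsilon_n)$.

**Remark 3.1.** Suppose the degree parameters in one community of an SBM are changed to $1\pm\zeta$, in equal proportions. By Lemma S1, the change is detected once $\zeta^2\gg n^{-1/2}$. Theorem 3.2 of Bhadra et al. (2025) requires $\zeta^2$ to be much larger than the reciprocal of the degree, which cannot hold here. Likewise, our second test detects PABMs whose additional eigenvalues tend to zero.

### 3.3 Limits of model selection

For two classes of matrices, let $\mathrm{Risk}(\mathcal H_0,\mathcal H_1)$ be the infimum, over all tests, of the worst Type-I error plus the worst Type-II error. The next theorem shows that knowing the labels would not improve the rate.

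**Theorem 3.3.** Let $\kappa_0>\kappa>1$, $M_0<M$, $\gamma<1$ and $s\in\{1,2\}$. For every sequence $P^0\in\mathcal M_s\cap\mathcal R(M_0,\kappa_0,1)$ and every $\varepsilon_n=o(n^{-1/4})$,

$$
\mathrm{Risk}(\{P^0\},\mathcal A_s(\varepsilon_n))\to1 .
$$

This remains true if the alternatives must have the same labels as $P^0$.

The last theorem shows that the constant one in the condition $\kappa>1$ is sharp, and that **A3** cannot be dropped.

**Theorem 3.4.** (a) Let $0<\kappa<1$ and $\gamma<1$, and let $M$ be sufficiently large. There is a fixed $\varepsilon>0$ such that $\liminf_n\mathrm{Risk}(\mathcal N_s,\mathcal A_s(\varepsilon))>0$ for $s=1,2$. Moreover,

$$
\lim_{\varepsilon\downarrow0}\ \liminf_{n\to\infty}\ \mathrm{Risk}(\mathcal M_1\cap\mathcal R,\ \mathcal A_2(\varepsilon))=1.\tag{4}
$$

(b) If $\gamma=0$, then (4) holds for every $\kappa>0$, provided $M$ is sufficiently large.

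Thus, for $0<\gamma<1$ and large $M$, the minimax separation for both tests is $n^{-1/4}$ when $\kappa>1$ and of order one when $\kappa<1$.

**Remark 3.2.** Consider two equal communities with edge probabilities $p/n$ within and $q/n$ between, where $p,q>0$ and $p\neq q$. If $(p-q)^2>2(p+q)$, popularity effects are detected at rate $n^{-1/4}$. If the reverse strict inequality holds, the proof of Theorem 3.4 gives popularity effects of constant size that cannot be detected consistently. For this model, the threshold for model selection is the same as the threshold for community detection better than chance.

## 4 Discussion

Calibrated, rate-optimal selection within the blockmodel hierarchy requires only features that are weakly correlated with the communities. The level of the tests does not depend on the features at all, and their power depends on them only through constants.

For general $K$, the threshold is sharp in the minimax sense. Particular models below it may still be testable, for instance when degrees reveal the communities. We do not treat $\kappa=1$ or the optimal constant in the rate. The tuning depends on $(K,M,\kappa,\gamma)$, and we have neither optimized it nor studied the method numerically. Theorem 3.1(a) allows cheaper features, such as belief propagation marginals, to be substituted without affecting validity.

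---

# Supplementary material

We record some consequences of **A1**–**A2**. We have $1/M\le d_1\le M$, and $\kappa>1$ implies $d_1\ge|d_K|\ge\kappa$. Take the first column of $U$ to be the positive Perron vector, whose entries differ by a factor of at most $M^2$. Together with $U=PUD^{-1}$, this gives

$$
U_{i1}\ge M^{-2},\qquad c\le\|U_i\|\le C.\tag{S1}
$$

For a DCBM of rank $K$, the $U_i$ lie on $K$ orthogonal lines, one per community (Lei and Rinaldo, 2015, Lemma 4.1). If $P\in\mathcal M_2\cap\mathcal R$ and $\gamma>0$, then **A3** forces these communities to be the $\mathcal G_k$.

## S1 Proof of Lemma 3.1

Fix $\eta\in(0,1/2)$ and $\rho<1$ with $\rho(1-\eta)^2\kappa>1$. Then fix $\delta>0$ with

$$
(1+\delta)^6\le\rho(1-\eta)^2\kappa,\qquad\delta\le\frac{(1-\rho)^2}{450M}.
$$

Call a grid point $t$ *admissible* if $t^2d_1\le\rho$. In Steps 1 and 2 we condition on $\mathcal S$, with $|\mathcal S|\ge n/2$. Write $\bar P=P_{\mathcal{SS}}$, so that $\|\bar P\|\le d_1$.

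**Step 1: for admissible $t$, the value of (2) is $o_P(n)$.**

We use the following case of Stephan and Massoulié (2022, Theorem 2(ii)).

> Let $Q$ be a symmetric $n\times n$ matrix of bounded rank $r$, with entries of exact order $1/n$ and eigenvalues $q_1\ge|q_2|\ge\cdots$. Suppose that the ratios $q_i^2/q_1$ are bounded away from one, and that the unit eigenvectors with nonzero eigenvalues have entries bounded by $n^{-1/2}(\log n)^{O(1)}$. Then, with probability $1-O(1/\log n)$, the non-backtracking matrix of the graph drawn from $Q$ has at most $r$ eigenvalues of modulus above $(1+o(1))\max(\sqrt{q_1},1)$.

Their convention that expected degrees are at least one is met by viewing the graph as an Erdős–Rényi graph with independent Bernoulli weights.

Fix a small $\epsilon>0$. We modify $\bar P$ in three stages.

1. Round each $\lambda_{ik}$ to a grid of mesh $1/\log n$. This leaves $O(\log^Kn)$ types $(\tau_i,\lambda_i)$.
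2. Merge every type with fewer than $n/\log^{K+1}n$ members into the most frequent type. This affects $O(n/\log n)$ nodes.
3. Multiply the matrix by a factor in $[1-\epsilon,1]$ that keeps all ratios $q_i^2/q_1$ at distance at least $c(\epsilon)$ from one. This is possible because at most $K^2$ ratios are nonzero and each scales linearly.

The result $Q$ is a PABM, so its rank is at most $K^2$. Its eigenvectors with nonzero eigenvalues are constant on types, and therefore satisfy the entrywise bound. Also $q_1\le d_1+o(1)$. Graphs drawn from $Q$ and $\bar P$ can be coupled to differ in at most $C\epsilon n$ edges w.h.p.

Let $\widetilde H_u$ and $\widetilde B$ be the Bethe Hessian and non-backtracking matrix of the graph drawn from $Q$. The Ihara–Bass formula says that $\det(I-u\widetilde B)$ equals $\det\widetilde H_u$ times an integer power of $1-u^2$. So w.h.p. $\det\widetilde H_u$ has at most $K^2$ zeros between $0$ and $t$, counted with multiplicity. The ordered eigenvalues of $\widetilde H_u$ are Lipschitz in $u$ and equal one at $u=0$. Each eigenvalue that is negative at $t$ thus contributes a zero, and simultaneous crossings add their multiplicities. Hence $\widetilde H_t$ has at most $K^2$ negative eigenvalues. This counting argument follows Fan and Montanari (2017).

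Let $\Pi_0$ project onto the light nodes that meet no differing edge. Then $\Pi_0H_t\Pi_0=\Pi_0\widetilde H_t\Pi_0$ has at most $K^2$ negative eigenvalues and norm at most $2R+1$. Let $Y\succeq0$ be its negative part. Let $Z$ be the diagonal matrix of absolute row sums of $\Pi H_t\Pi-\Pi_0H_t\Pi_0$. By diagonal dominance, $(Y,Z)$ is feasible, and $\operatorname{tr}Z\le CR\epsilon n$. Since $\epsilon$ was arbitrary, the claim follows.

**Step 2: negative directions of $H_t$.**

Choose a continuous $\psi_t:\mathbb R\to[0,1]$ that equals one when $(1+\delta)^2\le tz\le(1+\delta)^3$ and vanishes unless $1+\delta\le tz\le(1+\delta)^4$.

We claim that for each grid point $t$ and each $\epsilon>0$ there is a real polynomial $p(z)=\sum p_\ell z^\ell$, independent of $n$ and $P$, with the following property. If $t$ is admissible and $f\in[-1,1]^{\mathcal S}$ is deterministic, then $x=\sum p_\ell A^{(\ell)}f$ satisfies

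$$
\mathbb E\,x^\top H_tx\le-\tfrac12\delta(1-\rho)\|\psi_t(\bar P)f\|^2+C\epsilon n+O(1),\tag{S2}
$$

where $C$ does not depend on $\epsilon$.

First take any polynomial $p$. Put $p^{[k]}(z)=\sum_{\ell\ge k}p_\ell z^{\ell-k}$ and $f_k=p^{[k]}(\bar P)f$. Products of vectors below are entrywise. We have

$$
x^\top H_tx=(1-t^2)\sum_vx_v^2+\sum_{u,v}A_{uv}(t^2x_v^2-tx_ux_v).
$$

Expand each sum into pairs of paths, joined by the edge $uv$ in the second sum. Each union is connected and has bounded size. A union containing a cycle has at least as many edges as nodes, so such unions contribute $O(1)$ to the expectation. For each tree shape, allowing repeated nodes in the summation also costs $O(1)$.

In a tree, two paths from the same node share their first $k$ edges, for some $k\ge0$, and are then disjoint. Accordingly, put

$$
S^{ab}=\sum_{k\ge0}\bar P^k(f_{k+a}f_{k+b}),\qquad a,b\in\{0,1\}.
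$$

In a tree containing $uv$, a path from $v$ either avoids $u$ or begins with $vu$. The second case replaces $p$ by $p^{[1]}$ and the starting node by $u$. Therefore, up to $O(1)$,

$$
\begin{aligned}
\mathbb E\sum_vx_v^2&=\sum_vS^{00}_v,\\
\mathbb E\sum_{u,v}A_{uv}x_v^2&=\sum_{u,v}\bar P_{uv}\big(S^{00}_v+S^{11}_u+2f_{0,v}f_{1,u}\big),\\
\mathbb E\sum_{u,v}A_{uv}x_ux_v&=\sum_{u,v}\bar P_{uv}\big(S^{01}_u+S^{01}_v+f_{0,u}f_{0,v}+f_{1,u}f_{1,v}\big).
\end{aligned}
$$

Collecting terms gives

$$
\begin{aligned}
\mathbb E\,x^\top H_tx={}&(1-t^2)\|f_0\|^2+2t^2f_0^\top\bar Pf_1-tf_0^\top\bar Pf_0-tf_1^\top\bar Pf_1\\
&+\sum_{k\ge0}\big\langle\bar P^{k+1}\mathbf 1,(tf_k-f_{k+1})^2\big\rangle+O(1).
\end{aligned}\tag{S3}
$$

Now we choose $p$. The compact set $\{z\in\mathbb C:|z|\le1/|t|\}\cup[-M,M]$ has connected complement. Extended by zero on the disc, $\psi_t$ is continuous on this set and holomorphic in its interior. Mergelyan's theorem gives a polynomial with $|p-\psi_t|\le\epsilon$ there. Averaging $p(z)$ with $\overline{p(\bar z)}$ makes its coefficients real.

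Cauchy's estimate gives $|p_\ell|\le\epsilon|t|^\ell$. Reading $z^{-k}\psi_t(z)$ as zero on the disc, we obtain

$$
|p^{[k]}(z)-z^{-k}\psi_t(z)|\le\epsilon(k+1)|t|^k
$$

on the whole set. For $|z|\ge1/|t|$, this follows from $p^{[k]}(z)=z^{-k}\big(p(z)-\sum_{\ell<k}p_\ell z^\ell\big)$. Inside the disc, it follows from the maximum principle. Thus $g_k=(z^{-k}\psi_t)(\bar P)f$ satisfies

$$
\|f_k-g_k\|\le\epsilon(k+1)|t|^k\sqrt n,\qquad\|g_k\|\le|t|^k\sqrt n .
$$

Also $\|\bar P^{k+1}\mathbf 1\|_\infty\le(M/n)\mathbf 1^\top\bar P^k\mathbf 1\le Md_1^k$. Since $\sum_k(k+2)^2\rho^k<\infty$, replacing every $f_k$ by $g_k$ changes (S3) by at most $C\epsilon n$, where we may assume $\epsilon\le1$.

After this replacement, the first line of (S3) is the quadratic form at $g_0$ of the function $(1-tz)(1-t/z)$ of $\bar P$. On the support of $\psi_t$, we have $\delta\le tz-1\le15\delta$ and $0<t/z\le t^2\le\rho$. The first line is therefore at most $-\delta(1-\rho)\|g_0\|^2$.

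Finally, $\|tg_k-g_{k+1}\|\le15\delta|t|^{k+1}\|g_0\|$. So the series in (S3) is at most $225M\delta^2\|g_0\|^2/(1-\rho)$. Our choice of $\delta$ gives (S2).

**Step 3: correlation with the features.**

We claim that, given $\epsilon_0>0$, one can choose $N,R,J,b$ and $c_0>0$ so that, for each deterministic $f\in[-1,1]^n$,

$$
\|U^\top f\|\ge\epsilon_0n\quad\Longrightarrow\quad\Big\|\sum_{j\in\mathcal S}f_jw_j\Big\|\ge c_0n\ \text{ w.h.p.}\tag{S4}
$$

For some $k\le K$, the squared projection of $f$ on the $k$th eigenvector is at least $\epsilon_0^2n/K$. The number $z=(1-\eta)d_k$ satisfies $(1+\delta)^6d_1/\rho\le z^2\le M^2$. Hence some grid point $t$ has $(1+\delta)^2\le tz\le(1+\delta)^3$, and this $t$ is admissible.

For fixed $j$, the variable $f_{\mathcal S}^\top\bar P^jf_{\mathcal S}$ has mean $(1-\eta)^{j+1}f^\top P^jf+O(1)$ over the split. Moving one node changes it by $O(1)$, so its variance is $O(n)$. Polynomial approximation of $\psi_t^2$ now gives

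$$
\|\psi_t(\bar P)f_{\mathcal S}\|^2=(1-\eta)\|\psi_t((1-\eta)P)f\|^2+o_P(n)\ge\frac{\epsilon_0^2n}{2K}\quad\text{w.h.p.}
$$

Condition on such a split. For small $\epsilon$, (S2) gives $\mathbb E\,x^\top H_tx\le-4c_1n$ with $c_1>0$. Let $N$ be the largest degree of the polynomials attached to the grid points.

We need a concentration fact. Suppose $\Phi_v$ depends only on a ball of fixed radius around $v$ and is bounded by a fixed polynomial in the size of that ball. Then $\operatorname{Var}\sum_v\Phi_v=O(n)$. Indeed, adding the edge $uv$ changes the sum by at most a polynomial in the sizes of fixed-radius balls around $u$ and $v$. These sizes have bounded moments, by comparison with a branching process. The Efron–Stein inequality then bounds the variance by $C\sum P_{uv}$.

This fact applies to $x^\top H_tx$, and to the right side of

$$
|x^\top H_tx-x^\top\Pi H_t\Pi x|\le2\sum_{v\text{ not light}}|x_v|\sum_u|(H_t)_{uv}x_u| .
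$$

By Cauchy–Schwarz, the mean of that side is at most $Cn\max_v\mathbb P(v\text{ not light})^{1/2}$. This is below $c_1n$ for large $R$. So $y=\Pi x$ satisfies $y^\top H_ty\le-2c_1n$ w.h.p., and $\|y\|_\infty\le C$. The constraint in (2) and Step 1 yield

$$
y^\top Yy\ge2c_1n-\|y\|_\infty^2\operatorname{tr}Z\ge c_1n\quad\text{w.h.p.}
$$

The eigenvalues of $Y$ after the first $J$ are at most $\operatorname{tr}Y/J$. For large $J$, some $r\le J$ therefore has $|\xi_r^\top y|\ge c\sqrt n$. Expanding $y$, we find $\ell\le N$ such that $v=\sqrt nA^{(\ell)}\Pi\xi_r$ has $|f_{\mathcal S}^\top v|\ge cn$.

The row and column sums of $A^{(\ell)}\Pi$ are at most $R^\ell$, so $\|v\|^2\le R^{2N}n$. Clipping changes $f_{\mathcal S}^\top v$ by at most $\|v\|^2/b$. Taking $b$ large proves (S4).

**Step 4: the matrix $B$.**

Let $X$ have the $K^2$ columns $(\lambda_{ja}\mathbf 1\{\tau_j=k\})_{j\le n}$. Put

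$$
\Gamma=[\Gamma_1|\cdots|\Gamma_K]=D^{-1}U^\top X/n,\qquad\widehat\Gamma=[\widehat\Gamma_1|\cdots|\widehat\Gamma_K].
$$

Both matrices have norm at most $\sqrt{KM}$. Consider the unit vectors $e$ with $\|\Gamma e\|\ge\nu$. Apply (S4), with $\epsilon_0=\nu/\sqrt{KM}$, to $f=Xe/\sqrt{KM}$ for $e$ in a net of this set of mesh $c_0/(2\sqrt{KM})$. The net has bounded size, so w.h.p. $\|\widehat\Gamma e\|\ge c_0/2$ on the whole set.

Let $V$ project onto the right singular vectors of $\widehat\Gamma$ with singular values at least $c_0/2$. Then $\|\Gamma(I-V)\|\le\nu$. The matrix $B=\Gamma(\widehat\Gamma V)^+$ satisfies $B\widehat\Gamma=\Gamma V$ and $\|B\|\le2\sqrt{KM}/c_0$. ∎

## S2 Proof of Theorem 3.1

Condition on the split, the training graph and the features. The functionals $F_i$, $i\in\mathcal T$, are then independent. For $q$ of degree at most $2K$, let $\|q\|$ be the norm of its coefficient vector.

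The terms of $q(\mu_i)$ with a repeated index have total size $O(\|q\|/n)$. Hence $|\mathbb EF_i(q)-q(\mu_i)|\le C\|q\|/n$. Also $|F_i(q)|\le C\|q\|(1+\sum_{j\in\mathcal S}A_{ij})^{2K}$, and the last factor has bounded moments. Chebyshev's inequality, applied to finitely many monomials, gives

$$
\sup_{\|q\|\le1}\Big|\sum_{i\in\mathcal T}\{F_i(q)-q(\mu_i)\}\Big|=O_P(\sqrt n),\qquad\sup_{\|q\|\le1}\sum_{i\in\mathcal T}F_i(q)^2\le Cn\ \text{ w.h.p.}\tag{S5}
$$

All bounds are uniform in the conditioning.

**Part (a).** Choose $L^*\in\mathcal L_s^K$ with $\mu_i\in L^*_{\tau_i}$ for all $i$. Put $Y_i=F_i(q_{L^*})$ and $v=\sum_i\operatorname{Var}Y_i$. Then $\sum\mathbb EY_i=O(1)$ and $\sum Y_i^2=v+O_P(\sqrt n)$, so

$$
T_s\le\frac{\sum_i(Y_i-\mathbb EY_i)}{(v+n^{3/4})^{1/2}}+o_P(1).
$$

If $v\le n^{2/3}$, the right side is $o_P(1)$. Otherwise $v^{-2}\sum\mathbb E(Y_i-\mathbb EY_i)^4\le Cn^{-1/3}$. By Lyapunov's theorem, the fraction is then an asymptotically standard normal variable times a number in $[0,1]$. Since $z_\alpha>0$, both cases give (a).

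**Part (b).** Work on the high-probability event that (3) holds and $|\mathcal T\cap\mathcal G_a|\ge cn$ for all $a$. For any set $E$,

$$
\operatorname{dist}(Bx,BE)\le C_\nu\operatorname{dist}(x,E).\tag{S6}
$$

The $U_i$ lie on $K$ orthogonal lines and $B\mu_i=U_i+O(\nu)$. Thus, for small $\nu$, (S1) and (S6) give $\operatorname{dist}(\mu_i,\mathbb R\mu_j)\ge c$ whenever $\tau_i\ne\tau_j$. They also show that, for $i_1\in\mathcal G_1$ and $i_2\in\mathcal G_2$, the point

$$
x_*=(\mu_{i_1}+\mu_{i_2})/(2M)
$$

is at distance at least $c$ from every line $\mathbb R\mu_j$.

*The variance is of order $n$.* Let $\tilde q$ be the symmetric $2K$-linear form associated with the top-degree part $q^{\rm top}$ of $q_{L^*}$. Expand $Y_i$ in the orthogonal products of the variables $A_{ij}-P_{ij}$. Keeping the terms of degree $2K$ gives

$$
\operatorname{Var}Y_i\ge\frac c{n^{2K}}\sum_{j_1,\dots,j_{2K}\in\mathcal S}\tilde q(w_{j_1},\dots,w_{j_{2K}})^2-\frac Cn\ge c\,q^{\rm top}(x_*)^2-\frac Cn .
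$$

The second step is Cauchy–Schwarz, since $x_*=n^{-1}\sum g_jw_j$ with $|g_j|\le1$. We have $q^{\rm top}(x)=\|x\|^{2K}$ for $s=1$, and $q^{\rm top}=q_{L^*}$ for $s=2$. In both cases $q^{\rm top}(x_*)\ge c$, so $v\asymp n$.

*The minimization is negligible.* Let $\varrho$ denote the Euclidean distance between points, or the sine of the angle between lines. Let $\varrho_L$ be the minimum of $\max_a\varrho(L_a,L_a^*)$ over reorderings of $L$. Then $\|q_L-q_{L^*}\|\le C\varrho_L$, and

$$
\sum_{i\in\mathcal T}q_L(\mu_i)\ge cn\max_a\prod_k\varrho(L_a^*,L_k)^2\ge c'n\varrho_L^2 .
$$

For the last inequality, note that the $L_a^*$ are separated by a constant $c_2$. If some $L_a^*$ is farther than $c_2/3$ from all the $L_k$, its product is bounded below. Otherwise the nearby $L_k$ define a bijection, and the unmatched factors are bounded below.

By (S5), uniformly in $L$,

$$
\sum_iF_i(q_L)\ge\sum_iY_i+c'n\varrho_L^2-\varrho_LO_P(\sqrt n).
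$$

When $\varrho_L\ge n^{-1/5}$, the ratio in (1) therefore tends to $+\infty$ uniformly. When $\varrho_L<n^{-1/5}$, its numerator is at least $\sum Y_i-O_P(1)$, and (S5) shows that its denominator is $\sqrt v\,(1+o_P(1))$. Hence $T_s=\sum Y_i/\sqrt v+o_P(1)$, and Lyapunov's theorem completes the proof. ∎

## S3 Proof of Theorem 3.2

The main step is deterministic. We show that (3), with $\nu$ small, implies

$$
\frac1n\sum_{i=1}^nq_L(\mu_i)\ge c\,\Delta_s(P)^2\qquad\text{for all }L\in\mathcal L_s^K.\tag{S7}
$$

Put $y_i=B\mu_i$ and $L_k'=BL_k$. Choose a line $\ell_k$ through the origin that contains $L_k'$. By (S6), it suffices to prove the same lower bound for

$$
E=\frac1n\sum_i\prod_k\operatorname{dist}^2(y_i,L_k').
$$

Since $\Delta_s(P)\le M$, we may assume $E\le\nu^{2K}$. The constants in the next three paragraphs depend only on $(K,M,\gamma)$, so $\nu$ can be taken small relative to them.

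*Matching lines to communities.* Each $\mathcal G_a$ contains a node whose product is at most $M\nu^{2K}$. Its row of $U$ is within $C\nu$ of one of the lines. By **A3** and (S1), all $U_j$ and $y_j$ with $\tau_j\ne a$ are at distance at least $c$ from this line. Different communities thus receive different lines, and we number them so that $\mathcal G_a$ receives $\ell_a$. All factors with $k\ne\tau_i$ are bounded below, so

$$
\frac1n\sum_i\operatorname{dist}^2(y_i,L'_{\tau_i})\le CE.\tag{S8}
$$

*Inverting $B\widehat\Gamma_a$.* Let $v_k$ be a unit vector spanning $\ell_k$. By (S8), $U_j=t_jv_{\tau_j}+r_j$, with $|t_j|\le C$ and $n^{-1}\sum\|r_j\|^2\le C\nu^2$. From $U^\top U=nI$ we get

$$
\sum_k\Big(\frac1n\sum_{j\in\mathcal G_k}t_j^2\Big)v_kv_k^\top=I+O(\nu).
$$

Hence $\sigma_{\min}[v_1|\cdots|v_K]\ge c$. The $k$th column of $D\Gamma_a$ has the form $\beta_{ka}v_k+O(\nu)$. Its first coordinate is at least $c$, by **A1** and (S1), so $|\beta_{ka}|\ge c$. It follows that $\sigma_{\min}(\Gamma_a)\ge c$, and by (3) that $\sigma_{\min}(B\widehat\Gamma_a)\ge c$.

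*Constructing a nearby null model.* For $i\in\mathcal G_a$, let $\lambda_i'$ be the point of $(B\widehat\Gamma_a)^{-1}L_a'$ nearest to $\lambda_i$. Since $y_i=B\widehat\Gamma_a\lambda_i$, (S8) gives $n^{-1}\sum\|\lambda_i-\lambda_i'\|^2\le CE$. The $\lambda_i'$ are bounded: this follows from the last inequality when $s=1$, and they are orthogonal projections when $s=2$. Replacing their entries by absolute values only brings them closer to $\lambda_i$. Within a community, they are then equal if $s=1$ and nonnegative multiples of one vector if $s=2$. So $P'_{ij}=\lambda'_{i\tau_j}\lambda'_{j\tau_i}/n$ defines a member of $\mathcal M_s$ with $\|P-P'\|_F^2\le CE$. This proves (S7).

It remains to pass to the test set. The quantity $q_L(\widehat\Gamma_a\lambda_i)$ is a polynomial in $\lambda_i$ with bounded coefficients. For each monomial $g$,

$$
\sum_{i\in\mathcal G_a}(\mathbf 1\{i\in\mathcal T\}-\eta)\,g(\lambda_i)=O_P(\sqrt n).
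$$

Thus $\sum_{i\in\mathcal T}q_L(\mu_i)=\eta\sum_{i\le n}q_L(\mu_i)+O_P(\sqrt n)$ uniformly in $L$, although the features depend on the split.

By (S5) and (S7), every numerator in (1) is at least $cn\Delta_s(P)^2-O_P(\sqrt n)$. Every denominator is at most $C\sqrt n$ w.h.p. This gives the bound on $T_s$. The statement about the workflow follows from Theorem 3.1(a) and $\Delta_1\ge\Delta_2$. ∎

## S4 Proof of Theorem 3.3

Let $P^0\in\mathcal M_2\cap\mathcal R(M_0,\kappa_0,1)$, where for the moment $\kappa_0>0$ is arbitrary. Given a fixed $K\times K$ matrix $h$ and signs $e_i$, define $P$ by

$$
\lambda_{ik}=\lambda^0_{ik}(1+\zeta e_ih_{\tau_ik}).\tag{S9}
$$

**Lemma S1.** Let $M>M_0$, $\kappa<\kappa_0$ and $\gamma<1$. Suppose each sign occurs on at least a third of $\mathcal G_1$. For $0<\zeta\le c$:

1. $P\in\mathcal R(M,\kappa,\gamma)$.
2. If $h_{11}\ne h_{12}$, then $\Delta_2(P)\ge c\zeta$.
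3. If $P^0\in\mathcal M_1$ and $h_{11}\ne0$, then $\Delta_1(P)\ge c\zeta$.

*Proof.* The entries of $P-P^0$ are $O(\zeta/n)$. Condition **A1** is immediate, and **A2** follows from Weyl's inequality. For **A3**, write $UU^\top=nP\varphi(P)P$. Here $\varphi$ is Lipschitz, equals $z^{-2}$ for $|z|\ge|d_K^0|/2$, and vanishes for $|z|\le|d_K^0|/4$. Since $\|\varphi(P)-\varphi(P^0)\|_F\le C\zeta$, we obtain $U_i^\top U_j=U_i^{0\top}U_j^0+O(\zeta)$. Together with (S1), this proves the first claim.

Put $\Xi_{jk}=\|U_j^0\|\mathbf 1\{\tau_j=k\}$. Then $\Xi=U^0O$ for an orthogonal matrix $O$, and $\|\Xi\|=\sqrt n$. The rows of $P^0\Xi=U^0D^0O$ have entries in $[c,C]$. They are parallel within communities and make angles of at least $c$ across communities. Moreover,

$$
(P\Xi)_{ik}=(P^0\Xi)_{ik}(1+\zeta e_ih_{\tau_ik})\,r_{\tau_ik},
$$

where $r_{ak}=1+O(\zeta)$ depends only on the pair $(a,k)$.

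Split $\mathcal G_1$ by sign, obtaining $K+1$ groups of size at least $cn$. If $h_{11}\ne h_{12}$, rows of $P\Xi$ from different groups make angles of at least $c\zeta$. For $P'\in\mathcal M_2$, the rows of $P'\Xi$ lie on $K$ lines. Each line is within angle $c\zeta/3$ of rows from at most one group, so one whole group is far from all the lines. Hence $\|(P-P')\Xi\|_F\ge c'\zeta\sqrt n$, which proves the second claim. The third follows in the same way, with points and distances in place of lines and angles. ∎

To prove the theorem, take $\zeta=\varepsilon_n/c$ and independent uniform signs. For $s=1$, let the first row of $h$ consist of ones. For $s=2$, let $h_{12}=1$. All other entries are zero. By Lemma S1, $P\in\mathcal A_s(\varepsilon_n)$ w.h.p.

Let $\Lambda$ be the likelihood ratio of the mixture with respect to $P^0$. Put $r_{ij}=P_{ij}/P^0_{ij}-1$, and let primes denote an independent copy. Then

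$$
\mathbb E_{P^0}\Lambda^2=\mathbb E\prod_{i<j}\Big(1+\frac{P^0_{ij}}{1-P^0_{ij}}r_{ij}r'_{ij}\Big)\le\mathbb E\exp\Big(\sum_{i<j}\frac{P^0_{ij}}{1-P^0_{ij}}r_{ij}r'_{ij}\Big).\tag{S10}
$$

For $s=2$, we have $r_{ij}=\zeta e_i$ for $i\in\mathcal G_1$ and $j\in\mathcal G_2$, and $r$ vanishes on all other unordered pairs. The bound is at most $\cosh(C\zeta^2)^n\le\exp(Cn\zeta^4)\to1$.

For $s=1$, let $a,a',b$ be the sums of $e_i$, $e_i'$ and $e_ie_i'$ over $\mathcal G_1$. Then

$$
\sum_{i,j\in\mathcal G_1}r_{ij}r'_{ij}=2\zeta^2(|\mathcal G_1|b+aa')+2\zeta^3b(a+a')+\zeta^4b^2 .
$$

Since $P^0$ is constant on blocks, the pairs leaving $\mathcal G_1$ contribute $O(\zeta^2|b|)$ to the exponent. The whole exponent is at most $C\zeta^2(1+|a|+|b|)$. As $\zeta^2\sqrt n\to0$, Hoeffding's inequality again gives $\mathbb E\Lambda^2\to1$.

In both cases the total variation distance tends to zero, so the risk tends to one. ∎

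## S5 Proof of Theorem 3.4

**Lemma S2.** Give $n'$ nodes i.i.d. types $\omega_i$, and join them with probabilities $(d/n')(1+k(\omega_i,\omega_j))$. Let $\sigma(\omega)$ be a uniform sign, and consider the kernels

$$
k_0=\beta\,\sigma\otimes\sigma,\qquad k_1=k_0+\sum_{r=1}^3\pm\,u_r\otimes u_r .
$$

Suppose that $d$ converges to a positive limit, with $\lim d\beta^2<1$. Suppose also that the $u_r$ are centered and uniformly bounded, with $\mathbb Eu_r^2\to0$ as $n'\to\infty$. Then the total variation distance between the two graph laws tends to zero.

*Proof.* Let $\Lambda_0,\Lambda_1$ be the likelihood ratios with respect to the Erdős–Rényi graph with edge probability $d/n'$. As in (S10), for $a,b\in\{0,1\}$,

$$
\mathbb E\Lambda_a\Lambda_b=\mathbb E\,W,\qquad W=\prod_{i<j}\Big(1+\frac d{n'-d}\,k_a(\omega_i,\omega_j)k_b(\omega_i',\omega_j')\Big).
$$

The product of the two kernels equals $\beta^2s_is_j+\sum_{r\le15}\pm v_{ri}v_{rj}$. Here the $s_i$ are independent uniform signs. For each $r$, the $v_{ri}$ are i.i.d., centered and bounded, with variance tending to zero. A second-order expansion and the central limit theorem give, in distribution,

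$$
\log W\to\tfrac12d\beta^2(Z^2-1)-\tfrac14d^2\beta^4,\qquad Z\sim N(0,1),
$$

for every pair $(a,b)$. Furthermore,

$$
W\le C\exp\Big\{\frac d{2(n'-d)}\Big[\beta^2\Big(\sum_is_i\Big)^2+\sum_r\Big(\sum_iv_{ri}\Big)^2\Big]\Big\}.
$$

A centered variable with $|v|\le C$ satisfies $\log\mathbb Ee^{xv}\le\min\{C|x|,\ x^2e^{C|x|}\mathbb Ev^2\}$. So the sub-Gaussian parameters of the $v_{ri}$ tend to zero. Since $\lim d\beta^2<1$, Hölder's inequality shows that $\mathbb EW^{1+c}$ is bounded for some $c>0$. All the moments $\mathbb E\Lambda_a\Lambda_b$ therefore have the same finite limit, and $\mathbb E(\Lambda_1-\Lambda_0)^2\to0$. ∎

**Part (a).** Choose $d>0$ and $\beta\in(0,1)$ with $\kappa<d\beta^2<1$. Fix a set $\mathcal V$ of $n'=\lfloor2n/K\rfloor$ nodes, and divide the others evenly among $\mathcal G_3,\dots,\mathcal G_K$. Split $\mathcal V$ into $\mathcal G_1$ and $\mathcal G_2$ by independent uniform signs $\sigma_i$. Put

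$$
P^0_{ij}=\begin{cases}(d/n')(1+\beta\sigma_i\sigma_j),&i,j\in\mathcal V,\\ d/|\mathcal G_k|,&i,j\in\mathcal G_k,\ k\ge3,\\ \iota/n,&\text{otherwise}.\end{cases}
$$

Up to $O(\iota)+o_P(1)$, the nonzero eigenvalues are $d$, repeated $K-1$ times, and $d\beta$. For small fixed $\iota>0$, w.h.p. $P^0\in\mathcal M_1\cap\mathcal R(M_0,\kappa_0,1)$, with some $M_0$ and $\kappa_0>\kappa$. Take $M>M_0$.

*Popularity effects.* Apply (S9) with independent uniform signs $e_i$ and

$$
h_{11}=h_{22}=\frac1{1+\beta},\qquad h_{12}=h_{21}=-\frac1{1-\beta},
$$

all other entries being zero. For small fixed $\zeta$, Lemma S1 gives $P\in\mathcal A_2(c\zeta)$ w.h.p.

Only the probabilities inside $\mathcal V$ are random or perturbed. There, $n'P_{ij}/d$ is a kernel on the four types $(\sigma,e)$. Its average over the type of $j$ is

$$
\tfrac12(1+\beta+\zeta e_i)+\tfrac12(1-\beta-\zeta e_i)=1 .
$$

Its difference from $1+k_0$ is thus a symmetric centered kernel of size $O(\zeta)$. The spectral decomposition of this difference has the form required by Lemma S2, with $u_r=O(\sqrt\zeta)$.

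Consequently, the two mixtures are at total variation distance $o(1)$ along every sequence $\zeta_n\to0$. By a diagonal argument, the distance tends to zero when first $n\to\infty$ and then $\zeta\to0$. This proves (4). It also proves the claim for $s=2$, since $\mathcal M_1\cap\mathcal R\subset\mathcal N_2$.

*Degree effects.* Fix signs $e_i$ that split $\mathcal V$ evenly. Let $\theta_i=1+\zeta e_i$ on $\mathcal V$ and $\theta_i=1$ elsewhere. By Lemma S1, the matrix $P_{ij}=\theta_i\theta_jP^0_{ij}$ is in $\mathcal A_1(c\zeta)$ w.h.p.

Setting $\beta=0$ in $P$ gives a deterministic SBM with $K$ blocks, in which $\mathcal V$ is split by $e$. It belongs to $\mathcal N_1$. With this reference law, (S10) gives

$$
\mathbb E\Lambda^2\le C\,\mathbb E\exp\Big\{\frac{d\beta^2}{2n'}\Big(\sum_{i\in\mathcal V}\theta_i\sigma_i\sigma_i'\Big)^2\Big\}\le\frac C{\sqrt{1-d\beta^2(1+\zeta)^2}}
$$

for small fixed $\zeta$. A bounded second moment keeps the total variation distance away from one. This proves the claim for $s=1$.

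**Part (b).** Let $P^0$ have $K$ communities of sizes $n/K+O(1)$, with $nP^0_{ij}=2p$ within communities and $p$ between them. Then $d_K^2/d_1\to p/(K(K+1))$, which exceeds $\kappa$ for large $p$.

Put each node of $\mathcal G_2$ into a set $\mathcal I$ independently with probability $\zeta$. Let $u_i=1$ on $\mathcal I$, $u_i=-\zeta/(1-\zeta)$ on $\mathcal G_2\setminus\mathcal I$, and $u_i=0$ elsewhere. Define

$$
P=P^0-\frac{3p}{2n}\,uu^\top .
$$

Move the nodes of $\mathcal I$ to the first community. On $\mathcal G_1\cup\mathcal I$, the matrix $nP$ has the block values

$$
\begin{pmatrix}2p&p\\ p&p/2\end{pmatrix},
$$

which has rank one. Every other block also has rank one, because each remaining community consists of identical nodes. Hence $P$ is a PABM. For small fixed $\zeta$ and large $M$, it satisfies **A1**–**A2** w.h.p.

Since $\|P^0u\|=O_P(1)$ and $\|u\|^2\asymp\zeta n$, the matrix $P$ has a $(K+1)$th eigenvalue of magnitude at least $c\zeta$ w.h.p. Every member of $\mathcal M_2$ has rank at most $K$, so $\Delta_2(P)\ge c\zeta$.

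Finally, apply Lemma S2 to the original set $\mathcal G_2$, with $\beta=0$ and $k_1=-\frac34u\otimes u$. The mixture is at total variation distance $o(1)$ from the law of $P^0$ along every sequence $\zeta_n\to0$. The same diagonal argument gives (4). ∎
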